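# Lower Bounds for Online Dynamic Power Management as a Function of the Idle Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online power-down scheduling with deadlines in the dual-machine model, where the input is feasible on one machine and jobs do not migrate. Liang, Iwama and Liao proved an upper bound of 3 and a lower bound of 2.1. They asked about more flexible ways of delaying jobs, and about the role of the ratio $\psi$ of idle power to busy power.

We show that at $\psi=1$ the ratio 3 is optimal among deterministic algorithms that spread each job of length $c$ over $o(c)$ ON-periods. This class contains every algorithm that never turns off a machine in the middle of a job. We determine its optimal ratio for every $\psi\in(0,1]$, and for $\psi\le2-\sqrt2$ the same value is optimal among all deterministic algorithms.

For randomized algorithms against an oblivious adversary, we give a lower bound for every $\psi$, which exceeds 1.806 at $\psi=1$. We also show that the optimal randomized ratio is $\frac{e}{e-1}+\frac\psi2+O(\psi^{4/3})$ as $\psi\to0$.

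## 1 Introduction

A device with nothing to do can stay ON and pay for the wait, or go OFF and pay a fixed amount when it is next needed. If every job must be served on arrival, this is the ski-rental problem. Its best competitive ratio (CR) is 2 for deterministic algorithms and $e/(e-1)$ for randomized ones [8].

Deadlines make the problem harder. A job $j=(a_j,d_j,c_j)$ arrives at time $a_j$, is due at time $d_j$, and needs $c_j$ units of execution. Postponed jobs can share one turn-on, but they may collide with an urgent job that arrives later. Chen et al. [5] therefore introduced the *dual-machine model*. The online algorithm has two machines and may preempt jobs but not migrate them. The input is promised to be feasible on one machine, a property characterized as follows.

**Lemma 1** (see [6]). *A set of jobs can be scheduled preemptively on one machine if and only if*
$$\sum_{j:\ t\le a_j,\ d_j\le t'}c_j\le t'-t\qquad\text{for all } t<t'. \tag{1}$$
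*In that case the earliest-deadline-first rule (EDF) meets all deadlines.*

Chen et al. placed the best CR between 2.06 and 4, and Liang, Iwama and Liao [9] narrowed this to between 2.1 and 3. The algorithm of [9] wakes a machine a fixed margin before it has to, executes everything pending, and idles for twice the break-even time. That paper ends by suggesting more flexible rules for delaying jobs. It also asks how the CR depends on $\psi=\psi_\sigma/\psi_b$, the idle power divided by the busy power.

**Our Contribution.** An *ON-period* is a maximal interval during which a given machine is ON. Call an algorithm *coarse* if there is a function $k(c)=o(c)$, as $c\to\infty$, such that every job of length $c$ is executed within at most $k(c)$ ON-periods. Delaying, assignment and preemption are otherwise unrestricted. The algorithms of [5, 9] are coarse with $k=1$. Define
$$\rho(\psi)=\begin{cases}\dfrac{3+\sqrt{1+4\psi}}2,&0<\psi\le2-\sqrt2,\\[2mm]\dfrac{2+\psi+\sqrt{\psi^2+8\psi}}2,&2-\sqrt2\le\psi\le1.\end{cases}$$

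1. The optimal CR of coarse deterministic algorithms is exactly $\rho(\psi)$, and additional machines do not lower it (Theorems 3 and 8). Since $\rho(1)=3$, the algorithm of [9] is optimal in this class at $\psi=1$. A deterministic algorithm can beat it there only by cutting long jobs into linearly many ON-periods.
2. For $\psi\le2-\sqrt2$, the value $\rho(\psi)$ is optimal among *all* deterministic algorithms. This answers the question of [9] exactly in that range.
3. Every randomized algorithm has a CR above $e/(e-1)$, and above 1.806 at $\psi=1$, even with migration and any number of machines (Theorem 12). The bound is tight to first order: as $\psi\to0$, the optimal randomized CR in the dual-machine model is $\frac e{e-1}+\frac\psi2+O(\psi^{4/3})$ (Theorems 4 and 12).

Both lower bounds start from the trap of [5, 9], in which a tiny job is delayed and then blocked by an urgent one. In the deterministic bound we replace the urgent job by a nest of small jobs. The first machine is then left with work it cannot hand over, so the algorithm pays for two machines being ON together as well as for a second turn-on. We also add one long job that the offline schedule executes in its idle time. That the offline schedule can profit in this way was noticed in [9]. We show that a coarse algorithm cannot prevent it.

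Our deterministic algorithm is that of [9] with retuned parameters and a new analysis. Our randomized algorithm uses the exponential rule of [8], in the fractional form with random-offset rounding familiar from [4]. To it we add a random margin and a reserve of pause time.

**Other Studies.** Irani, Shukla and Gupta [7] combined power-down with speed scaling. The offline one-machine problem is solvable in polynomial time [2]. The offline *skeletons* of [1], which meet every interval in which a machine must be ON, resemble the signal used by our randomized algorithm. Bidlingmaier [3] recently showed that, with migration and without the promise (1), a constant deterministic CR for energy is equivalent to one for machine minimization. We know of no published improvement of the bounds of [9], and of no published randomized lower bound for this model beyond that of ski rental.

## 2 Upper Bound

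We measure energy in units of the turn-on cost $E$, and time in units of the break-even time $E/\psi_\sigma$. A turn-on then costs 1, idling costs 1 per unit of time, and executing costs $b=1/\psi$ per unit of time. A schedule with $N$ turn-ons, total ON-time $H$ and total work $W$ costs
$$N+H+(b-1)W .$$

Inputs are finite and satisfy (1). A job stays on the machine that first executes it. Schedules consist of finitely many intervals of the form $[t,t')$, and arrivals at time $t$ are handled before turn-offs at time $t$. We write ALG for an online algorithm and OPT for a cheapest one-machine schedule, and use the same names for their costs. OPT need not be coarse. Our upper bounds have no additive constant, and our lower bounds hold even if one is allowed.

The *slack* of a set of jobs at time $t$ is the minimum, over their deadlines $d$, of $d-t$ minus their remaining work due by $d$.

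Both algorithms work in *phases*. A phase begins at a time $s$ when $M_1$ is turned on, and ends at the next time $t_e$ when both machines are OFF. The waiting jobs that arrived before $s$ are *old*, and they go to the queue of $M_1$. All other jobs are considered one at a time on arrival. Such a job *fits* if adding it to the queue of $M_1$ leaves nonnegative slack. If $M_1$ is ON and the job does not fit, we have an *overload*. Each machine runs EDF and is never idle while its queue is nonempty.

The deterministic algorithm $\mathcal D$ uses the parameters
$$r=\rho(\psi),\qquad\beta=(r-1)b,\qquad\gamma=\min\{r,\beta\},\qquad u=1/\beta. \tag{2}$$
If $\psi\le2-\sqrt2$, then $2<r\le1+\sqrt2$, $\beta=1/(r-2)$ and $\gamma=r$. Otherwise $1+\sqrt2<r\le3$ and $\gamma=\beta=(r+1)/(r-1)$. In both cases,
$$r-1=u+r/\gamma,\qquad2\le\gamma\le\beta,\qquad\beta(r-1)\ge r+1. \tag{3}$$
At $\psi=1$ the margin $u$ is $1/2$ and the idle time $r-1$ is 2, as in [9].

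> **Table 1. Algorithm $\mathcal D$**
>
> 1. If both machines are OFF, begin a phase as soon as the waiting jobs have slack at most $u$.
> 2. Within a phase, give an arriving job to $M_1$ if $M_1$ is ON and the job fits. Otherwise give it to $M_2$, turning $M_2$ on if necessary.
> 3. A machine with an empty queue is turned off once it has accumulated $r-1$ units of idle time in its current ON-period. The exception is that, after an overload in the phase, $M_1$ is turned off as soon as its queue is empty.

The randomized algorithm $\mathcal R$ is intended for small $\psi$. It has parameters $\alpha\in(\frac e{e-1},\frac53]$ and $v>0$, fixed in Section 3, and we put $g=v^{1/3}$. It draws $U\in[0,v]$ and $\theta\in[0,1)$ once, independently and uniformly.

For an arrival time $a$, let $a^+$ be the first time $t\ge a$ at which the jobs that arrived in $[a,t]$, regarded as unexecuted, have slack at most $U$. We call $[a,a^+]$ a *window*. The algorithm keeps a continuous clock $V$, initially 0, and a reserve $h$, initially $U$. Let
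$$Z(t)=\max\big(\{0\}\cup\{V(a)+1:a^+\le t\}\big),\qquad x(t)=Z(t)-V(t)\in[0,1].$$

> **Table 2. Algorithm $\mathcal R$**
>
> 1. While $x=0$, neither $V$ nor $h$ changes. Otherwise one of three modes applies.
>    - *Pause* ($x>4v$, $h>0$): $V'=0$ and $h'=-1$.
>    - *Fast* ($x>4v$, $h=0$): $V'=\alpha-x$ and $h'=0$.
>    - *Slow* ($0<x\le4v$): $V'=g$, and $h$ grows at rate $g/2$ until it reaches $U$.
> 2. The *signal* is up at time $t$ if $(V(t),Z(t)]$ contains a point of $\theta+\mathbb Z$. If both machines are OFF and the signal is up, begin a phase.
> 3. Jobs go to $M_1$ until the first overload. At that moment turn on $M_2$, and give it this job and all later jobs of the phase. From then on, turn off $M_1$ as soon as its queue is empty.
> 4. End the phase when no job is pending, the signal is down and, if there was an overload, at least $v$ time has passed since the phase began.

## 3 Analysis of the Algorithms

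In $\mathcal D$, the old jobs have slack at least $u$ when a phase begins. Lemma 5 below gives the same for $\mathcal R$, with $U$ in place of $u$. Hence the queue of $M_1$ is always feasible. Machine $M_2$ runs EDF without delay on a subset of the input, so it meets all deadlines by Lemma 1. Both algorithms are therefore correct.

**Lemma 2.** *Suppose that a phase begins at time $s$ and has an overload at time $t$. Then $M_1$ is busy throughout $[s,t)$. Moreover, there is $d>t$ such that the jobs of the phase due by $d$ have total length more than $d-s$ and include an old job.*

*Proof.* Let $j$ be the job that does not fit. For some $d\ge d_j$, the remaining work of $M_1$ due by $d$, together with $c_j$, exceeds $d-t$. Let $t'\in[s,t]$ be minimal such that $M_1$ executes jobs due by $d$ throughout $[t',t)$.

Consider $j$ and the jobs due by $d$ that $M_1$ executes in $[t',t)$ or holds at time $t$. Their total length exceeds $d-t'$, so by (1) one of them arrived before $t'$. If $t'>s$, this contradicts EDF and the minimality of $t'$. Thus $t'=s$, and that job is old. ∎

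**Theorem 3.** *For every $\psi\in(0,1]$, algorithm $\mathcal D$ is $\rho(\psi)$-competitive. It executes each job within a single ON-period.*

*Proof.* The second claim is immediate from Table 1.

Apart from executing jobs, a phase without an overload costs $1+(r-1)=r$. A phase in which $M_2$ is turned on $k\ge1$ times costs $1+kr$, since $M_1$ never idles in it by Lemma 2.

Credit OPT with $r$ for each turn-off, $\beta$ per unit of busy time and $\gamma$ per unit of idle time. The total credit is at most $r\cdot\mathrm{OPT}-bW$. The *span* of a phase runs from the end of the previous phase, exclusive, to $t_e$, inclusive. The first span starts at $-\infty$. Spans are disjoint, and each contains the arrival times of the jobs of its phase. It suffices to pay for each phase with credit from its span.

We use the following observation. Suppose OPT starts a job of the phase by a time $t^*\le t_e-r/\gamma$. Then either OPT turns off within the span, or it is ON throughout $[t^*,t_e]$. Either way it earns $r$, in addition to any credit for busy time before $t^*$.

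If there is no overload, take $t^*=s+u$. The waiting jobs have slack at most $u$ at time $s$, so OPT starts one of them by $t^*$. Also $t_e\ge s+r-1=t^*+r/\gamma$ by (3). The observation pays for the phase.

Otherwise, let $t_k\ge s+(k-1)(r-1)$ be the last turn-on of $M_2$, and take $t^*=\max\{t_k,s+u\}$. Apply Lemma 2 at $t_k$. An old job is due by $d$, so $d\ge t^*$. OPT therefore spends more than $t^*-s$ time on jobs of the phase before $t^*$. By (2) and (3), this earns at least
$$\beta\max\{u,(k-1)(r-1)\}\ge1+(k-1)r .$$
Finally $t_e\ge t_k+r-1\ge t^*+r/\gamma$, so the observation supplies the remaining $r$. ∎

**Theorem 4.** *For all sufficiently small $\psi$, the parameters of $\mathcal R$ can be chosen so that its CR against an oblivious adversary is at most $\frac e{e-1}+\frac\psi2+O(\psi^{4/3})$.*

*Proof.* Let OPT have $N$ turn-ons and ON-time $H$, and put $T=\ln\frac\alpha{\alpha-1}$. We assume that $v$ is small and prove three lemmas.

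**Lemma 5.** *The signal is up at some time in every window, and old jobs have slack at least $U$ when their phase begins. For fixed $U$, the total time the signal is up plus the number of its up-intervals has expectation at most $\int(x+V')\,dt$.*

*Proof.* Let $y$ be the point of $\theta+\mathbb Z$ in $(V(a),V(a)+1]$. Since $Z(a^+)\ge y$, there is a first $t\in[a,a^+]$ with $Z(t)\ge y$. If $t=a$, then $V(t)<y$. If $t>a$, then $V(t)\le Z(t^-)<y$. So the signal is up at $t$.

Now let $a$ be the arrival time of the first old job of a phase. The signal is down on $[a,s)$, so $a^+\ge s$. The old jobs therefore have slack at least $U$ at $s$.

Finally, the signal is up at time $t$ with probability $x(t)$. An up-interval ends only when $V$ reaches a point of $\theta+\mathbb Z$, and the expected number of points reached is $\int V'\,dt$. ∎

**Lemma 6.** *For fixed $U$, we have $\int(x+V')\,dt\le\alpha H+\big(\alpha T+U+O(v^{4/3})\big)N$.*

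*Proof.* The three modes and the upward jumps of $x$ all preserve $h\ge\min\{U,(4v-x)/2\}$. Thus
$$x\le2v\quad\Longrightarrow\quad h=U. \tag{4}$$
In particular, $h$ begins and ends at $U$, so we may integrate the *amortized rate* $x+V'+h'$ instead. This rate is at most 0 in a pause, equals $\alpha$ in fast mode, and is at most $4v+3g/2\le\alpha$ in slow mode. The ON-periods of OPT therefore contribute at most $\alpha H$.

Consider an interval $[p,q)$ in which OPT is OFF, following one of its ON-periods. Possibly $q=\infty$. If $q-p\le U$, its contribution is at most $\alpha U\le\alpha T$. Otherwise split it at $t_0=q-U$.

For every window $[a,a^+]$, OPT starts a job in $[a,a^++U]$. So every window with $a\ge p$ has $a^+\ge t_0$. On $[p,t_0)$ this gives
$$x(t)\le z(t):=V(p)+1-V(t).$$
The function $z$ is nonincreasing and starts at 1.

The integral of $x+V'$ over the pauses is at most $\int z\,(-dh)_+$. Integration by parts gives $\int z\,dh\ge-h(p)$, so that integral is at most $h(p)+\int z\,(dh)_+$. Here $(dh)_+\le dV/2$, and $h$ grows only in slow mode.

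Per unit increase of $V$, the integral of $x+V'$ grows by at most $\alpha/(\alpha-z)$ in fast mode and by at most $1+4v/g$ in slow mode. The amortized contribution of $[p,t_0)$ is therefore at most
$$h(t_0)+\int_{z(t_0)}^1\max\Big\{\frac\alpha{\alpha-z},\ 1+\frac{4v}g+\frac z2\Big\}\,dz .$$
Since $\alpha/(\alpha-z)\ge1+3z/5$, the second entry exceeds the first by at most $(4v/g-z/10)_+$. This excess integrates to at most $80v^{4/3}$. Also $\int_0^1\frac\alpha{\alpha-z}\,dz=\alpha T$. So the contribution of $[p,t_0)$ is at most
$$\alpha T+U-z(t_0)+80v^{4/3}.$$

If $q<\infty$, it remains to consider $[t_0,q)$, which has length $U$.

- If $h(t_0)=U$, fast mode cannot occur there, so the contribution is at most $U(4v+3g/2)=O(v^{4/3})$.
- If $h(t_0)<U$, then (4) gives $z(t_0)\ge x(t_0^-)>2v\ge\alpha U$. The term $-z(t_0)$ then pays for the whole interval.

Before the first turn-on of OPT, we have $x=0$ and $h=U$ except in the last $U$ time units. These contribute $O(v^{4/3})$, as in the first case. ∎

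**Lemma 7.** *The number $Y$ of phases with an overload satisfies $\mathbb E[Y]\le W/v$.*

*Proof.* Ignore arrival times and schedule all jobs on one machine backwards in time from their deadlines, never idling when work is available. The closure $\Omega$ of the busy time has measure $W$ and does not depend on $U$ or $\theta$. If $t\notin\Omega$, all jobs due after $t$ are executed entirely after $t$. In that case the jobs with deadlines in $(t,d]$ have total length at most $d-t$, for every $d>t$.

Consider an overloaded phase that begins at $s$. By Lemma 2, there is a least $d\ge s$ such that its jobs due by $d$ have total length more than $d-s$. By (1) they include an old job, so $d\ge s+U$. For $t\in[s,d)$, the minimality of $d$ shows that the jobs with deadlines in $(t,d]$ have total length more than $d-t$. Hence $[s,s+U]\subseteq\Omega$.

Overloaded phases begin at least $v$ apart. A component of $\Omega$ of length $\ell$ thus accounts for at most $|\{i\ge0:iv+U\le\ell\}|$ of them, and this number has expectation $\ell/v$. Summing over the components proves the lemma. ∎

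Distinct phases begin in distinct up-intervals, and a phase has at most two turn-ons. At most one machine is idle at any time. It is idle only while the signal is up, while the other machine is busy, or during the first $v$ time units of an overloaded phase. The three lemmas therefore give
$$\mathbb E[\mathcal R]\le\Big(b+2+\frac1v\Big)W+\alpha H+\Big(\alpha T+\frac v2+O(v^{4/3})\Big)N .$$

Choose $\alpha=\frac e{e-1}+\frac\psi2+K\psi^{4/3}$ and $1/v=\alpha(b-1)-b-2$. Then $v=(e-1)\psi+O(\psi^2)$. As a function of $\alpha$, the quantity $\alpha-\alpha T$ vanishes at $e/(e-1)$ and has derivative $e-1$ there. For a large enough constant $K$ and small $\psi$, the coefficient of $N$ is thus at most $\alpha$. Hence
$$\mathbb E[\mathcal R]\le\alpha\big(N+H+(b-1)W\big)=\alpha\cdot\mathrm{OPT}.\qquad∎$$

## 4 Lower Bound

**Theorem 8.** *Let ALG be a deterministic online algorithm with any number of machines and no migration. If $\psi\le2-\sqrt2$, or if ALG is coarse, then its CR is at least $\rho(\psi)$.*

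*Proof.* We first outline the strategy of the adversary, Adv. Whenever ALG has gone OFF, Adv opens a round with a tiny job due $u$ later. If ALG starts it at once (Case A), then ALG is ON earlier than necessary. If ALG waits (Case B), Adv builds a nest of jobs that forces a second machine. A potential function compares each round with the offline cost. In this comparison offline idle time is priced at $\gamma$ instead of $r$. When $\gamma<r$, a long background job justifies the discount.

For the formal proof, use the parameters (2), note that $u\le1/2$, and fix a small $\eta\in(0,u)$. Adv can simulate what ALG will do if no more jobs arrive. A job released at time $t$ does not change the schedule before $t$.

**One round.** Measure time from the start of the round. Just before it, all machines are OFF. Job $j_k$ arrives at $a_k$, has length $c_k$, and is due at $d_k=a_k+z_k$. ALG starts it at $s_k=a_k+\delta_k$, so $0\le\delta_k\le z_k-c_k$.

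The one-machine *reference schedule* REF always runs the most recent unfinished job $j_k$. The *lag* $\Delta(t)$ is the remaining work of ALG on the jobs of the round minus that of REF. Releasing a job does not change the lag.

Adv releases $j_0=(0,u,\eta)$. Suppose ALG starts it at time $s=s_0$ on machine $M$.

*Case A: $s=0$.* Adv releases nothing more in this round.

*Case B: $s>0$.* As long as the latest job $j_k$ is started on $M$, Adv continues as follows. Put $\varepsilon_k=\min\{c_k/2,\,2^{-k-1}\eta\}$. Choose $a_{k+1}\in(s_k,s_k+\varepsilon_k]$ such that ALG executes $j_k$ throughout $[s_k,a_{k+1})$. Release $j_{k+1}$ with
$$z_{k+1}=z_k-c_k-\delta_k+\min\{\delta_k,\varepsilon_k\}, \tag{5}$$
$$c_{k+1}=\begin{cases}\min\{z_{k+1},\eta\}&\text{if REF has no work left at }a_{k+1},\\\min\{z_{k+1},\eta,\Delta(a_{k+1})/2\}&\text{otherwise.}\end{cases}$$

**Lemma 9.** *In Case B the process is well defined, and it stops with a job $j_K$ that is started on a machine $M'\ne M$. REF meets all deadlines and finishes at a time $f\le u$. With $F=\sum_{k=0}^Kc_k$ and $\ell=\sum_{k=1}^K\delta_k$,*
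$$F+s+\ell\le u+\eta,\qquad s_K\le s+\ell+\eta. \tag{6}$$

*Proof.* Since $2\varepsilon_k\le c_k$, we have $d_{k+1}\le d_k$. Since $z_{k+1}\le z_k-c_k$, the jobs after $j_k$ have total length at most $z_k-c_k$. Only these jobs delay $j_k$ in REF, so REF meets all deadlines.

The lag is positive at every $a_{k+1}$. If REF has no work left, the lag is at least $c_k/2$. Otherwise REF was busy throughout $[a_k,a_{k+1})$, while only $M$ worked on the round. Then $\Delta(a_{k+1})\ge\Delta(a_k)$ if $k\ge1$, and $\Delta(a_1)=s$ if $k=0$.

Next, a *tight* job $j_k$, meaning one with $c_k=z_k$, cannot be started on $M$. Such a job has $\delta_k=0$. Let $i<k$ be the last index with $\delta_i>0$, which exists because $\delta_0=s>0$. By (5),
$$c_i+\dots+c_k=c_i+z_{i+1}>z_i-\delta_i=d_i-s_i .$$
All these jobs are due by $d_i$, and none is executed before $s_i$, so they cannot all be on $M$. Consequently $z_{k+1}>0$ whenever the process continues.

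An infinite process would contain no tight job, and only finitely many jobs of length $\eta$. After those, the lengths would equal $\Delta(a_k)/2$, which is positive and nondecreasing. This is impossible, as the total length is at most $u$.

Summing (5), and using $z_K\ge c_K+\delta_K$ and $\sum_k\varepsilon_k\le\eta$, gives the first inequality of (6). The second follows from $a_{k+1}\le s_k+\varepsilon_k$. ∎

Case B has one more step. Suppose that at most one machine is ON throughout some subinterval of $(s_K,f-\eta)$. Adv picks a time $t$ in the interior of that subinterval and releases a *closing job* $(t,u,u-f)$, which is omitted if $f=u$. REF runs it in $[f,u)$.

This step forces a third turn-on. Indeed, $f-a_K>\eta\ge c_K$, so REF still had work when $j_K$ arrived, and hence $c_K\le\Delta(a_K)/2$. REF is busy on $[a_K,t)$, and machines other than $M$ perform at most $c_K$ of the round's work there. Thus $\Delta(t)>0$, and ALG has more than $u-t$ work due by $u$. Two machines must be ON together after $t$. But $M$ and $M'$ were both turned on earlier in the round, and at most one machine was ON just before $t$.

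From now on, $F$ and $f$ denote the total work and the finishing time of REF, including any closing job. In all cases $F\le f\le u$. Let $L$ be the first time, not before $f$, at which ALG has finished the jobs of the round and all its machines are OFF. The next round starts at a time in $(L,L+\eta]$ chosen so that all machines have stayed OFF since $L$.

**Lemma 10.** *The energy of ALG in a round, minus $(b-1)F$, is at least*

- *$1+L$ in Case A;*
- *$3+L-u$ in Case B with at least three turn-ons;*
- *$2+L+f-2s-\ell-3\eta$ in Case B with two turn-ons.*

*Proof.* Some machine is ON at every time in $[u,L)$. This gives the second bound, and also the first if there are at least two turn-ons. In Case A with one turn-on, $M$ is ON throughout $[0,L)$.

In the last case the closing step did not occur, and each of $M$ and $M'$ has one ON-period. We claim that both stay ON until at least $f-\eta$. Since $\Delta(a_K)>0$, machine $M$ holds more than $f-a_K-c_K$ work at time $a_K$, which proves the claim for $M$. For $M'$, either $s_K\ge f-\eta$, or two machines are ON throughout $(s_K,f-\eta)$.

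One of the two machines stays ON until at least $L-\eta$. The total ON-time is therefore at least $L+f-s-s_K-2\eta$, and (6) finishes the proof. ∎

**The offline cost.** Consider one-machine schedules that finish the jobs of each round within that round. The *score* of such a schedule charges $r$ per turn-on, $rb$ per unit of busy time and $\gamma$ per unit of idle time.

At the start of a round, let $A$ be the infimum of the score for all earlier rounds. Let $B$ be the same infimum over schedules that are ON at this moment. Then $A\le B\le A+r$. Define
$$\Phi=\min\Big\{\Big(1-\frac1\gamma\Big)A+\frac B\gamma,\ \ B-u\Big\}.$$
Primes denote values at the start of the next round. Hidden constants below do not depend on $\eta$.

**Lemma 11.** *In every round, $\Phi'-\Phi$ is at most the energy of ALG in the round plus $O(\eta)$. Also $A'-A=O(1)$ and $\Phi'-\Phi\le O(1)$.*

*Proof.* The last two claims follow by turning on at time 0 and following REF, since $A-u\le\Phi\le A+r$. For the first claim we suppress $O(\eta)$ terms.

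An offline schedule can be ON at time $t\in[0,u]$ with score $\min\{B+\gamma t,A+r\}$. We have
$$\min\{B+\gamma t,\ A+r\}\le\Phi+1+u+t. \tag{7}$$
If $\Phi$ equals its first entry, take the convex combination with weights $1/\gamma$ and $1-1/\gamma$, and use $r-r/\gamma=1+u$. If $\Phi=B-u$, use $\gamma t\le\beta u=1$.

*Case A.* The offline schedule can execute $j_0$ at once and then turn off, or execute it at once and stay ON, or turn on just before $\min\{L,u\}$ to execute it. Hence
$$A'\le B,\qquad B'\le\min\{B+\gamma L,\ A+r+\gamma(L-u)_+\}.$$
If $L\le u$, then (7) gives $\Phi'\le B'-u\le\Phi+1+L$. If $\Phi=B-u$, then $\Phi'\le B+L\le\Phi+1+L$. In the remaining case, $\gamma\ge2$ and $B\le A+r$ give
$$\Phi'\le\Big(1-\frac1\gamma\Big)B+\frac{A+r}\gamma+L-u\le\frac B\gamma+\Big(1-\frac1\gamma\Big)(A+r)+L-u=\Phi+1+L .$$
Lemma 10 settles Case A.

*Case B.* Let the offline schedule be ON from time $(s-\eta)_+$, execute $j_0$, and follow REF from $a_1$ until $f$. By (7), its score at time $f$ is at most
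$$S=\Phi+1+u+s+\gamma(f-s)+(rb-\gamma)F .$$
It may then turn off or stay ON, so $A'\le S$ and $B'\le S+\gamma(L-f)$. Thus $\Phi'\le S+L-f$, which gives
$$\Phi'-\Phi-(b-1)F\le Q:=1+u+L+(\gamma-1)(f-s)+(\beta+1-\gamma)F .$$

If there are at least three turn-ons, then $Q\le1+u+L+\beta u=2+u+L\le3+L-u$.

If there are two, use $1-u=(\beta-1)u$, $f\le u$ and (6) to obtain
$$\begin{aligned}(2+L+f-2s-\ell)-Q&=(\beta-1)u-s-\ell-(\gamma-2)(f-s)-(\beta+1-\gamma)F\\&\ge(\beta-2)s+(\beta-\gamma)\ell\ \ge\ 0 .\end{aligned}$$
Lemma 10 settles both subcases. ∎

**Many rounds.** Suppose that $\mathrm{ALG}\le r'\cdot\mathrm{OPT}+O(1)$ for some $r'<r$. We construct inputs with arbitrarily large numbers $n$ of rounds such that
$$r\cdot\mathrm{OPT}\le\mathrm{ALG}+O(\eta n)+o(n). \tag{8}$$
Every round contains a turn-on, so $\mathrm{ALG}\ge n$. For small $\eta$, inequality (8) then contradicts the supposition. Write $A_n$ for the value of $A$ after $n$ rounds.

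If $\psi\le2-\sqrt2$, then $\gamma=r$, so the score is $r$ times the energy. Thus $r\cdot\mathrm{OPT}\le A_n$, and summing Lemma 11 gives (8).

Now let $\psi>2-\sqrt2$, so that $\gamma=\beta$, and let ALG be coarse. Adv first releases a *background job* of large integer length $C$, with deadline $C^3$ later. Once all machines are OFF, it plays $C^2$ rounds.

This deadline is late enough for large $C$. As long as the rounds start at least $C+1$ before it, the input is feasible and $\mathrm{OPT}=O(C^2)$. By the supposition, the ON-time of ALG is then $O(C^2)$. Some machine is ON during all but at most one time unit of each round, so all rounds end within time $O(C^2)$.

Let $\Sigma$ be a schedule for the rounds with score at most $A_{C^2}+1$. Its part up to the end of round $n$ has score between $A_n$ and $A_n+r+1$. Otherwise we could replace that part by a cheaper one, at the price of one turn-on. By Lemma 11, the idle time $I_n$ of that part therefore grows by $O(1)$ per round.

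Let $n$ be the first index with $I_n\ge C$, or let $n=C^2$ if there is none. In both cases $n=\Omega(C)$. The final input consists of the background job and the first $n$ rounds, and ALG behaves in these rounds exactly as before.

No ON-period of ALG crosses the start of a round. So ALG works on the background job in at most $k(C)=o(n)$ rounds. Use the $O(1)$ bound of Lemma 11 in those rounds and its first bound in all the others. The background job costs ALG a further $bC$, so
$$\mathrm{ALG}\ge A_n+bC-O(\eta n)-o(n).$$

Offline, follow $\Sigma$ for $n$ rounds and execute the background job in its idle time. If $I_n\ge C$, then $I_n=C+O(1)$, and
$$r\cdot\mathrm{OPT}\le A_n+(r-\beta)C+r(b-1)C+O(1)=A_n+bC+O(1).$$
Otherwise finish the background job afterwards. This gives $r\cdot\mathrm{OPT}\le A_n+O(C)$, where $C=o(n)$. In both cases (8) holds. ∎

Increasing $b$ adds the same amount to ALG and OPT, so it preserves any competitive guarantee. Theorem 8 at $\psi=2-\sqrt2$ therefore also gives the lower bound $1+\sqrt2$ for all deterministic algorithms and all larger $\psi$.

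We turn to randomized algorithms. Let $\rho_R(\psi)$ be the root $r>e/(e-1)$ of
$$r\Big(1-\ln\frac r{r-1}\Big)=1-\beta\ln\Big(1+\frac1\beta\Big),\qquad\beta=\frac{r-1}\psi. \tag{9}$$
The left side increases from 0 without bound, and the right side is positive and decreasing in $r$. So the root exists and is unique.

**Theorem 12.** *For every $\psi\in(0,1]$, every randomized online algorithm has CR at least $\rho_R(\psi)$ against an oblivious adversary, even with migration and any number of machines. Moreover, $\rho_R(1)>1.806$ and $\rho_R(\psi)=\frac e{e-1}+\frac\psi2+O(\psi^2)$.*

*Proof.* By Yao's principle [10], it suffices to give a random input that is hard for every deterministic ALG. Let $r$ and $\beta$ be as in (9), and put $T=\ln\frac r{r-1}$ and $X=\ln(1+1/\beta)$.

Fix a small $\varepsilon>0$. A *probe* of length $P$ consists of $\lfloor P/\varepsilon\rfloor$ slots of length $\varepsilon$. At the end of each slot it *fires* with probability $\varepsilon$, independently of everything else. It stops when it fires or runs out of slots. Its expected duration is $1-e^{-P}+O(\varepsilon)$.

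The input consists of $n$ independent consecutive rounds, each of the following form.

1. Run a probe of length $T$. If it fires, release a tight job of length $\varepsilon^3$, and end the round at its deadline.
2. Otherwise wait one time unit and run a probe of length $X$. Let $D$ be $\varepsilon^3$ after the end of its last possible slot. At the start of each slot that is reached, release a job of length $\varepsilon^3$ due at $D$. When the probe stops, release a tight job due at $D$, and let $\xi$ be its length. The round ends at $D$.

Given that Step 2 is reached, the expectation of $\xi$ is $\bar\xi+O(\varepsilon)$, where $\bar\xi=X-(1-e^{-X})$.

The offline schedule is ON at the end of each round. It stays ON if the first probe of the next round is going to fire. Otherwise it turns off, turns on again just before the second probe stops, and executes the tiny jobs followed by the tight one. The input is thus feasible on one machine. Apart from the initial turn-on, the expected offline cost per round is at most $G_{\rm off}+O(\varepsilon)$, where
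$$G_{\rm off}=1-(1+T)e^{-T}+e^{-T}(1+b\bar\xi).$$

Call a slot *dark* if all machines of ALG are OFF throughout it. A *dark firing* is a firing at the end of a dark slot. In Step 1, a dark firing forces a turn-on.

In Step 2, consider the ON-periods that meet the interval from the start of the probe to $D$. Each of them either begins during Step 2 or lasts through the whole waiting unit, and so costs 1. There is at least one such ON-period. After a dark firing there are at least two, because a tiny job is still waiting and the tight job fills one machine until $D$. These charges are disjoint, so
$$\mathrm{ALG}\ge(\text{ON-time within probes})+(\text{number of dark firings})+\sum_{\text{Step 2}}(1+b\xi).$$

Whether a slot is dark is settled before its coin is tossed. The expected number of dark firings therefore equals the expected total length of the dark slots. A slot that is neither dark nor contained in an ON-period contains an endpoint of an ON-period. There are at most $2\,\mathrm{ALG}$ such slots. Hence the first two terms above have expected sum at least the expected total duration of the probes minus $2\varepsilon\,\mathbb E[\mathrm{ALG}]$. This gives
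$$(1+2\varepsilon)\,\mathbb E[\mathrm{ALG}]\ge n\big(G_{\rm on}-O(\varepsilon)\big),\qquad G_{\rm on}=1-e^{-T}+e^{-T}\big(2-e^{-X}+b\bar\xi\big).$$

Now $1-e^{-X}-\beta\bar\xi=1-\beta X$ and $e^{-T}=(r-1)/r$. By (9),
$$G_{\rm on}-rG_{\rm off}=e^{-T}\big(rT+1-\beta X-r\big)=0 .$$
Letting $n\to\infty$ and then $\varepsilon\to0$ proves the bound.

For $\psi=1$, equation (9) becomes $r=1+\ln\frac r{r-1}$, whose root is $1.8064\ldots$. As $\psi\to0$, the right side of (9) is $\frac{\psi}{2(r-1)}+O(\psi^2)$. The left side vanishes at $r=e/(e-1)$, where its derivative is $e-1=1/(r-1)$. This gives the expansion. ∎

## 5 Concluding Remarks

At $\psi=1$, the margin $1/2$ and the doubled idle time of [9] are an optimal choice for coarse deterministic algorithms, and no other delaying rule in that class does better. The threshold $\psi=2-\sqrt2$ also has a simple meaning. After its margin, $\mathcal D$ may idle for a further $r/\gamma$. This is exactly the break-even time up to the threshold. Above the threshold it is longer, because the adversary then gains by letting OPT fill its idle time with work.

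Two cases are not settled here. For $\psi>2-\sqrt2$ and deterministic algorithms that are not required to be coarse, our results only place the optimal CR between $1+\sqrt2$ and $\rho(\psi)$. For randomized algorithms, our bounds agree to first order as $\psi\to0$, but they do not give the exact CR for a fixed $\psi$.
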